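# Actor-critic localizes in a random gridworld

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unregularized actor-critic keeps its action entropy high, and this bias has been used to show that its policies keep mixing. We ask where these policies spend their time in a typical environment, and find that the bias confines them. The environment is an $n$-state torus with random rewards, on which the initial policy and the maximum entropy optimal policy are both lazy simple random walks. We compute the entropy of the learned stationary distribution to first order, for every discount factor. It collapses to $o(\ln n)$ at an explicit effective horizon which is only polylogarithmic in $n$. The mixing time becomes superpolynomial at a still shorter horizon, and we find its exponent, including the constant. The collapse occurs on a single trajectory of polynomial length, before the average value has improved.

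## 1 Overview

An on-policy learner collects data only where its own policies take it. Analyses of policy optimization therefore either force exploration, or need the policies to mix and to keep visiting every state.

Hu, Ji, and Telgarsky (2022) showed that actor-critic can supply this property by itself. Its iterates stay in a KL ball around the policy $\bar\pi$ which is uniform over optimal actions. If $\bar\pi$ mixes, then so does the whole ball. They note that a combination lock makes the resulting constants very poor. That example, however, is an adversarial policy in an adversarial environment. It leaves open what the *actual iterates* do in a *typical* environment, even one where both $\bar\pi$ and the initial policy explore well.

**Contribution.** This work answers the question for a random gridworld with $n$ states, in every dimension $d\ge2$. Write $H=1/(1-\gamma)$ for the effective horizon.

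1. **A freezing transition.** There is an explicit $H_c\asymp(\ln n)^{1+2/d}$ such that the stationary distribution of the learned policy has entropy
$$\Big(1-(H/H_c)^{d/(d+2)}\Big)_+\ln n+o(\ln n).$$
From $H_c$ onwards, almost all stationary mass lies on $n^{o(1)}$ states.

2. **An earlier loss of mixing.** The mixing time turns superpolynomial at $H\asymp\ln n\,(\ln\ln n)^{2/d}$. Beyond this point, and up to $H=n^{o(1)}$, we determine its logarithm within a factor $1+o(1)$.

3. **Localization before learning.** Freezing already occurs while the average suboptimality is asymptotically that of the untrained policy.

The mechanism is simple. While the policy still makes mistakes, moves towards regions with fewer opportunities for mistakes have larger $Q$ values. The actor sums these differences and never forgets them, although all the moves are optimal. The result is a permanent drift towards rare islands in which every action is optimal.

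### 1.1 Setting and main results

**Assumption 1.1 (Random gridworld).** Fix $d\ge2$ and $p\in(0,1)$. The state space is $\mathcal S=(\mathbb Z/L\mathbb Z)^d$, with $L\ge3$ and $n=L^d$. There are $k=2d+1$ actions $a\in\{0,\pm e_1,\dots,\pm e_d\}$, and action $a$ leads from $s$ to $s+a$. Independently, each state is *unmarked* ($\xi(s)=0$) with probability $p$ and *marked* ($\xi(s)=1$) otherwise. The reward is
$$r(s,a)=1-\xi(s)\mathbf 1[a=0].$$

The only mistake available is to wait on a marked state, and the optimal value is $H$ everywhere. The uniform policy $\pi_0$ has a uniform stationary distribution, and that of $\bar\pi$ is proportional to $k-\xi(s)$. If some state is unmarked, both policies mix in polynomial time, whatever the discount (cf. Lemma 4.1). With one-hot features, the assumptions of Hu et al. hold, and their method reads as follows.

> **Algorithm 1 (Single-trajectory tabular actor-critic).** Set $W_0=0$, and let $\pi_i(s,\cdot)$ be the softmax of $W_i(s,\cdot)$. For $i=0,\dots,t-1$:
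>
> **Critic.** Extend the trajectory by $N$ steps of $\pi_i$, giving state-action pairs $x_0,\dots,x_N$. Starting from $U_0=0$, update one entry per step:
> $$U_{j+1}(x_j)=(1-\eta)U_j(x_j)+\eta\big(r(x_j)+\gamma U_j(x_{j+1})\big).$$
> Set $\widehat Q_i=\frac1N\sum_{j<N}U_j$.
>
> **Actor.** Set $W_{i+1}=W_i+\theta\widehat Q_i$.

Let $V_i$, $Q_i$, and $\mathfrak s_i$ be the value function, $Q$ function, and stationary distribution of $\pi_i$. Call $\beta:=\theta t$ the *training time*. All limits are along sequences $n\to\infty$, with $d,p$ fixed and the other parameters depending on $n$. To isolate the actor's bias, we take small steps and an accurate critic.

**Assumption 1.2.** With $\hat\epsilon:=\max_{i<t}\|\widehat Q_i-Q_i\|_\infty$, the quantity
$$\delta:=\theta H^2+2(H^2+n)\beta\hat\epsilon$$
tends to zero in probability.

When $\theta H^2\to0$, this holds for the exact critic, that is, for natural policy gradient. It also holds for the TD critic with the parameters of Lemma 4.2.

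Let $\Lambda$ be the principal Dirichlet eigenvalue of $-\Delta$ on the ball of unit volume in $\mathbb R^d$, and set
$$c:=\frac{\Lambda}{k}\Big(\ln\frac1p\Big)^{2/d},\qquad H_c:=\frac d{4c}(\ln n)^{1+2/d}.$$

**Theorem 1.3 (Freezing).** Suppose Assumptions 1.1 and 1.2 hold, $\beta(\ln n)^{2/d}\to\infty$, and $H/H_c\to\tau\in[0,\infty]$. Then the Shannon entropy of $\mathfrak s_t$ satisfies
$$\frac{\operatorname{Ent}(\mathfrak s_t)}{\ln n}\longrightarrow\big(1-\tau^{d/(d+2)}\big)_+\qquad\text{in probability.}$$

**Theorem 1.4 (Mixing).** Suppose Assumptions 1.1 and 1.2 hold, $\ln n\le H\le n^{o(1)}$, and $\beta(\ln H)^{2/d}\to\infty$. Put $\Gamma:=\ln(H^d/\ln n)$. For every fixed $\epsilon>0$, with probability tending to one,
$$(2-\epsilon)\frac{cH}{\Gamma^{2/d}}\;\le\;\ln t_{\rm mix}(\pi_t)\;\le\;(2+\epsilon)\frac{cH}{\Gamma^{2/d}}+O(\ln n),$$
and all but $o(n)$ states satisfy
$$\mathfrak s_t(s)\le\exp\Big(-(2-\epsilon)\frac{cH}{(d\ln H)^{2/d}}\Big).$$

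**Theorem 1.5 (No early progress).** Suppose Assumptions 1.1 and 1.2 hold, $1\ll H\le n^{o(1)}$, and $(\ln H)/H\ll\beta\ll(\ln H)^{-2/d}$. Then
$$\frac{\sum_s(H-V_t(s))}{\sum_s(H-V_0(s))}\longrightarrow1\qquad\text{in probability.}$$

When $H\asymp H_c$, Theorems 1.3 and 1.5 both apply throughout $(\ln n)^{-2/d}\ll\beta\ll(\ln\ln n)^{-2/d}$. The beginning of this window is reached with polynomially many samples.

**Corollary 1.6.** Suppose Assumption 1.1 holds, fix $\tau\in[1,\infty)$ and $\epsilon\in(0,1)$, and let $H=\tau H_c$. There are parameters $(\theta,t,\eta,N)$, independent of $\xi$ and with $tN=n^{O(1)}$, such that for all large $n$, with probability at least $1-\epsilon$:

- some set of at most $n^\epsilon$ states has mass at least $1-\epsilon$ under $\mathfrak s_t$;
- $\sum_s(H-V_t(s))\ge(1-\epsilon)\sum_s(H-V_0(s))$.

**Remark 1.7 (Discussion of the main results).**

1. **Action entropy stays high.** By Lemmas 2.1 and 2.2, every optimal action has probability at least $e^{-2\delta}k^{-2}$ under $\pi_t$. For small $\delta$, this gives $\mathrm{KL}(\bar\pi(s,\cdot),\pi_t(s,\cdot))\le\ln k+1$ at every state. Localization thus takes place well inside the ball of Hu et al., whose radius is $\ln k+H^2$. Their constants may depend on the MDP, so there is no conflict.

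2. **Two thresholds.** Since $\Gamma\asymp\ln H$, the mixing time in Theorem 1.4 is polynomial when $H=O(\ln n\,(\ln\ln n)^{2/d})$, and superpolynomial when $H$ is of larger order. In the latter case, a stationary run of any polynomial length visits only $o(n)$ states in expectation. This includes a range of horizons in which the state entropy is still $(1-o(1))\ln n$.

3. **Training longer does not help.** Theorems 1.3 and 1.4 put no upper bound on $\beta$. They also describe iterates that are arbitrarily close to optimal.

4. **Scale.** For $d=2$, $p=1/2$, and $n=10^6$, the formula gives $H_c\approx38$, or $\gamma\approx0.974$. This is only indicative, since the theorems are asymptotic.

Section 2 reduces the iterates to a nonlinear equation on the torus. Section 3 studies that equation through a random Schrödinger operator. Section 4 treats the critic and sketches the main proofs. Complete proofs are in the appendices.

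### 1.2 Further related work

**Implicit exploration.** Li and Lan (2023) obtain $\tilde O(\epsilon^{-2})$ sample complexity without explicit exploration, assuming that the iterates mix uniformly and have stationary masses bounded below. Theorem 1.4 evaluates these two quantities for softmax updates in a random environment. Ju and Lan (2025) assume instead an exploring optimal policy, using a Tsallis mirror map and adaptive sampling; our results do not cover that method. The distinction between action entropy and state entropy is familiar (Hazan et al., 2019), as are other failures of explicit entropy maximization (Zhang et al., 2025).

**Implicit bias.** Müller and Cayci (2024) prove that the natural policy gradient flow follows the entropy regularization path, and identify its limit. Section 2 is a discrete and inexact version of their correspondence, obtained with the log-partition telescoping of Agarwal et al. (2021). The exponential form of the regularized policy is standard in KL control (Todorov, 2006). Our contribution concerns the Markov chain that this policy induces.

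**Maximal entropy random walk.** In the limit $H,\beta\to\infty$, that chain is the maximal entropy random walk. Burda et al. (2009) discovered its localization on diluted lattices through numerics and a Lifshitz argument, and anticipated trapping by entropic barriers. This is the closest precedent for the phenomenon here. Randomly deleted loops appear in Duda (2011), and are studied rigorously on $\mathbb Z$ by Duboux et al. (2025). These undiscounted models are governed by a linear eigenvalue problem, and have no horizon at which a transition could occur.

**Random obstacles.** Sharp Lifshitz tails come from Donsker and Varadhan (1979), Antal (1995), Sznitman (1998), and Biskup and König (2001). Merkl and Wüthrich (2001) study the potential strength $(\ln n)^{-2/d}$ in the continuum. Lemma 3.2 belongs to this literature; we prove it because we need uniformity in the strength of the potential.

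Ben Arous, Molchanov, and Ramírez (2005) find a transition of random energy type for spatial averages of survival probabilities. It occurs on the same scale as $H_c$, and rests on the same competition between the size and the rarity of islands. Their object solves a linear equation at a fixed time, whereas ours is the stationary law of a chain defined by a nonlinear equation. To our knowledge, Theorems 1.3 to 1.5 are new even for explicitly entropy-regularized policies.

### 1.3 Notation

"With high probability" means with probability tending to one. The mixing time is the first time at which every start is within total variation distance $1/4$ of stationarity. Unlabeled norms are $\ell_2$ norms, and balls on the torus use the $\ell_\infty$ distance. A set is *clear* if it has no marked state.

Set $b:=1-e^{-\beta}$. Define a symmetric nonnegative matrix $M$ by $M(s,s')=1/k$ for neighbors, $M(s,s)=(1-b\xi(s))/k$, and zero otherwise. Its energy is
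$$\mathcal E(f):=\langle f,(I-M)f\rangle=\frac1k\big(\|\nabla f\|^2+b\|\xi f\|^2\big),$$
where $\|\nabla f\|^2$ sums the squared differences over edges. For nonempty $D\subseteq\mathcal S$, let $\lambda(D)$ be the least energy of a unit vector supported on $D$. By Perron–Frobenius, the restriction $M_D$ has norm $1-\lambda(D)$, attained at a nonnegative eigenvector.

## 2 Mirror descent tools

The map $F(v):=-\ln(Me^{-\gamma v})$ is a $\gamma$-contraction in $\ell_\infty$. Call its fixed point $u=u_\beta$ the *potential*, so that
$$e^{-u}=Me^{-\gamma u}.$$
It defines a policy and a distribution:
$$\pi^\beta(s,a):=\tfrac1k\,e^{-\beta(1-r(s,a))+u(s)-\gamma u(s+a)},\qquad m(s):=\frac{e^{-(1+\gamma)u(s)}}Z,$$
where $Z$ is the normalizer. For any policy $\pi$, define the regularized cost
$$J_\beta(\pi)(s):=\beta\big(H-V_\pi(s)\big)+\mathbb E^\pi_s\sum_{j\ge0}\gamma^j\,\mathrm{KL}\big(\pi(s_j,\cdot),\pi_0(s_j,\cdot)\big).$$

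**Lemma 2.1.** The following hold for every $\xi$.

1. The chain of $\pi^\beta$ is reversible with respect to $m$.
2. $u=J_\beta(\pi^\beta)\le J_\beta(\pi)$ for every $\pi$. In particular, $0\le u\le\beta(H-V_0)\le\beta H$.
3. Neighbors satisfy $|u(s)-u(s')|\le\ln k$, and $\pi^\beta(s,a)\ge k^{-2}e^{-\beta(1-r(s,a))}$.
4. $\ln Z\le\operatorname{Ent}(m)-(2H-1)\,\mathcal E(\sqrt m)$.

The last part exhibits the tradeoff behind freezing: state entropy competes with an energy whose weight is about $2H$. The next lemma transfers statements about $\pi^\beta$ to the algorithm.

**Lemma 2.2.** For every $\xi$ and every sequence of critics, pointwise,
$$\Big|\ln\frac{\pi_t}{\pi^\beta}\Big|\le2\delta,\qquad\Big|\ln\frac{\mathfrak s_t}m\Big|\le6\delta,\qquad J_\beta(\pi_t)\le u+2\delta.$$

## 3 Spectral tools

Although $u$ solves a nonlinear equation, it is controlled on both sides by local eigenvalues.

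**Lemma 3.1.**

1. Every nonempty $D\subseteq\mathcal S$ contains a state $z$ with $u(z)\le-H\ln(1-\lambda(D))$.
2. Suppose $H\ge3$, and let $B_s$ be the ball of radius $\rho:=\lceil H\ln H\rceil$ around $s$. Then $u(s)\ge H\lambda(B_s)-C\ln H$, where $C$ depends only on $d$.

To leading exponential order, the likeliest way to obtain a small eigenvalue is a clear Euclidean ball.

**Lemma 3.2 (Lifshitz tails).** For each $\epsilon\in(0,1)$ there is $\sigma=\sigma(\epsilon,d,p)>0$ such that the following hold whenever $0<E\le\sigma b$.

1. There is a set $D_E\subset\mathbb Z^d$, contained in a cube of side at most $1/E$, with
$$p^{|D_E|}\ge\exp\big(-(1+\epsilon)(c/E)^{d/2}\big).$$
If $1/E<L$, every clear translate $D$ of $D_E$ in $\mathcal S$ has $\lambda(D)\le E$.
2. Every cube $K$ of side $R<L$ satisfies
$$\Pr[\lambda(K)\le E]\le R^{1/\sigma}\exp\big(-(1-\epsilon)(c/E)^{d/2}\big).$$

The main tool for Theorem 1.3 says that low energy forces low entropy. It holds simultaneously for all distributions, so it applies to $m$ however $m$ depends on the environment.

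**Lemma 3.3 (Entropy versus energy).** Suppose $\beta(\ln n)^{2/d}\to\infty$, and fix $\epsilon>0$. With high probability, every distribution $q$ on $\mathcal S$ satisfies
$$\mathcal E(\sqrt q)\ge c\,\big((1+\epsilon)\ln n-\operatorname{Ent}(q)\big)^{-2/d}.$$

## 4 Sampling tools

Sampled iterates need not be reversible, so we use a mixing bound which does not require reversibility.

**Lemma 4.1.** Suppose a policy gives probability at least $\alpha>0$ to every move at every state, and to waiting at some state. Let $P$ be its kernel, $\mathfrak s$ its stationary distribution, and $\mu=\min_s\mathfrak s(s)$. Then
$$\max_s\|P^j(s,\cdot)-\mathfrak s\|_{\rm TV}\le\mu^{-1/2}\exp\Big(-\frac{j\alpha^2\mu}{2n^2}\Big).$$

The critic is handled by the alternating induction of Hu et al.: accurate past critics control the current policy, which in turn makes the next critic accurate. The exponents below are not optimized.

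**Lemma 4.2.** Let $n\ge n_0(d)$ and $\theta\le H^{-2}$. Set
$$X:=ntHe^{\beta H},\qquad\eta:=X^{-9},\qquad N:=\lceil X^{26}\rceil.$$
For every $\xi$ and every initial state, with probability at least $1-1/n$, Algorithm 1 has $\hat\epsilon\le X^{-2}$, and hence $\delta\le\theta H^2+4/n$.

The main proofs now go as follows. For $y\in(0,1)$, there are about $n^{1-y}$ islands with eigenvalue $c(y\ln n)^{-2/d}$. By Lemma 3.1, together they contribute at least about $n^{1-y-(d\tau/2)y^{-2/d}}$ to $Z$. The best choice is $y=\min\{1,\tau^{d/(d+2)}\}$. Lemmas 2.1 and 3.3 show that $Z$ can be this large only if $\operatorname{Ent}(m)\approx(1-y)\ln n$, which is Theorem 1.3.

Mixing is governed by the states that are worst served by islands. The potential at a state is determined by the best island within distance about $H$. In the worst of the $n$ locations, that island has probability about $(\ln n)/H^d=e^{-\Gamma}$. This bounds the potential from above. A large island enclosed by a shell of such locations gives the matching bottleneck.

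Finally, when $\beta\ll(\ln H)^{-2/d}$, a typical state has no island in reach that is worth the entropy cost of staying in it. Its value is therefore unchanged to first order.

## 5 Discussion and open problems

High action entropy guarantees that the iterates mix eventually. In a random gridworld, it is compatible with superpolynomial mixing times and with the loss of almost all state entropy.

**Short critics and large steps.** We assumed $\theta H^2\to0$ and an accurate critic. The results are not a sample complexity lower bound for every tuning of Algorithm 1. If $N$ stays polynomial and training continues after most states have been abandoned, does the policy ever improve at those states?

**Other mirror maps.** The drift arises from remembering early differences between actions that are ultimately tied. Does localization persist under Tsallis updates? Can decay of the logits prevent it along the entire path?

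## A Mirror descent proofs

**Proof of Lemma 2.1.**

1. The kernel of $\pi^\beta$ is $P(s,s')=M(s,s')e^{u(s)-\gamma u(s')}$. Thus $m(s)P(s,s')=M(s,s')e^{-\gamma u(s)-\gamma u(s')}/Z$ is symmetric.

2. We have $J_\beta(\pi)=\mathbb E^\pi\sum_j\gamma^j[\beta(1-r)+\ln(k\pi)](s_j,a_j)$, while
$$[\beta(1-r)+\ln(k\pi^\beta)](s,a)=u(s)-\gamma u(s+a).$$
Telescoping gives $J_\beta(\pi)=u+\mathbb E^\pi\sum_j\gamma^j\mathrm{KL}(\pi(s_j,\cdot),\pi^\beta(s_j,\cdot))$. The stated bounds follow from $J_\beta\ge0$ and the choice $\pi=\pi_0$.

3. For neighbors, $e^{-u(s)}\ge e^{-\gamma u(s')}/k\ge e^{-u(s')}/k$, which is the Lipschitz bound. Inserting it and $u\ge0$ into the definition of $\pi^\beta$ gives the other claim.

4. Using $e^{-x}\ge1-x$ and stationarity,
$$\langle\sqrt m,M\sqrt m\rangle=\sum_{s,s'}m(s)P(s,s')\,e^{-(u(s)+u(s'))/(2H)}\ge1-\frac{\mathbb E_mu}H.$$
So $\mathbb E_mu\ge H\mathcal E(\sqrt m)$. Substitute this into $\ln Z=\operatorname{Ent}(m)-(1+\gamma)\mathbb E_mu$, noting that $(1+\gamma)H=2H-1$. ∎

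**Proof of Lemma 2.2.** Let $v:=\theta\sum_{i<t}(H-V_i)$. Since $Q_i(s,a)=H-(1-r(s,a))-\gamma(H-V_i(s+a))$,
$$\big|W_t(s,a)-\big[\beta H-\beta(1-r(s,a))-\gamma v(s+a)\big]\big|\le\beta\hat\epsilon.\tag{A.1}$$

Let $A_i(s):=\ln\frac1k\sum_ae^{W_i(s,a)}$, and take inner products over actions at a fixed state. Then
$$A_{i+1}-A_i=\ln\langle\pi_i,e^{\theta\widehat Q_i}\rangle=\theta\langle\pi_{i+1},\widehat Q_i\rangle-\mathrm{KL}(\pi_{i+1},\pi_i).$$
With Jensen's inequality, this gives
$$\theta\langle\pi_i,\widehat Q_i\rangle\le A_{i+1}-A_i\le\theta\langle\pi_{i+1},\widehat Q_i\rangle.$$
In particular, $G_i:=\langle\pi_{i+1}-\pi_i,Q_i\rangle\ge-2\hat\epsilon$. The Bellman equations give
$$V_{i+1}-V_i=\sum_{j\ge0}\gamma^jP_{\pi_{i+1}}^jG_i\ge G_i-2(H-1)\hat\epsilon.$$
Therefore
$$\theta(V_i-\hat\epsilon)\le A_{i+1}-A_i\le\theta(V_i+G_i+\hat\epsilon)\le\theta\big(V_{i+1}+(2H-1)\hat\epsilon\big).$$
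Summing over $i$ yields $|A_t-(\beta H-v)|\le\theta H+(2H-1)\beta\hat\epsilon$. Since $\ln(k\pi_t)=W_t-A_t$, (A.1) gives
$$\big|\ln(k\pi_t(s,a))+\beta(1-r(s,a))-v(s)+\gamma v(s+a)\big|\le\delta/H.\tag{A.2}$$

Because $\pi_t(s,\cdot)$ sums to one, (A.2) implies $\|v-F(v)\|_\infty\le\delta/H$. By contraction, $\|v-u\|_\infty\le\delta$. Hence $|\ln(\pi_t/\pi^\beta)|\le(1+\gamma)\delta+\delta/H=2\delta$. Summing (A.2) with discounts along a trajectory of $\pi_t$ gives $J_\beta(\pi_t)\le v+\delta\le u+2\delta$.

For the stationary distribution, let $\pi'$ be the softmax of the bracket in (A.1). As in Lemma 2.1, it is reversible with weights $e^{-\gamma v-F(v)}$. Their exponents are within $2\delta$ of $-(1+\gamma)u$, so the stationary distribution of $\pi'$ is within a factor $e^{4\delta}$ of $m$.

By (A.1), $\pi_t$ is within a factor $e^{2\beta\hat\epsilon}$ of $\pi'$. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary mass of $s$ in an irreducible chain is proportional to a sum, over spanning trees directed towards $s$, of the product of the $n-1$ transition probabilities on the tree. The two stationary distributions are thus within a factor $e^{4n\beta\hat\epsilon}\le e^{2\delta}$. ∎

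## B Spectral proofs

**Proof of Lemma 3.1.** For the first part, let $\varphi\ge0$ be a top eigenvector of $M_D$, extended by zero. Scale it so that $\varphi\le e^{-\gamma u}$, with equality at some $z\in D$. Then
$$e^{-u(z)}=(Me^{-\gamma u})(z)\ge(M\varphi)(z)=(1-\lambda(D))\,e^{-\gamma u(z)},$$
which rearranges to the claim.

For the second part, run the kernel $P$ of $\pi^\beta$ from $s$. Let $T\ge1$ be independent of the chain, with $\Pr[T>j]=\gamma^j$. On each transition, $\ln(P/M)(s_j,s_{j+1})=u(s_j)-\gamma u(s_{j+1})$. Telescoping, and then applying Jensen's inequality conditionally on $T$,
$$u(s)=\mathbb E\sum_{j<T}\ln\frac{P(s_j,s_{j+1})}{M(s_j,s_{j+1})}\ge\mathbb E\big[-\ln(M^T\mathbf 1)(s)\big].$$
We always have $M^T\mathbf 1\le1$. When $T\le\rho$, all contributing paths stay in $B_s$, so $(M^T\mathbf 1)(s)\le e^{-T\lambda(B_s)}|B_s|^{1/2}$. Moreover,
$$\mathbb E[T;\,T\le\rho]=H-\gamma^\rho(\rho+H)\ge H-\ln H-2.$$
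The claim follows from $\lambda(B_s)\le1$ and $|B_s|\le(2\rho+1)^d$. ∎

The remaining proofs use two standard inequalities.

**Averaging over cubes.** Let $K_x:=x+\{0,\dots,R-1\}^d$ with $R<L$. For a unit vector $f$, the numbers $w_x:=R^{-d}\|f\mathbf 1_{K_x}\|^2$ form a distribution, and
$$\sum_xw_x\lambda(K_x)\le R^{-d}\sum_x\mathcal E(f\mathbf 1_{K_x})\le\mathcal E(f)+\frac1R.\tag{B.1}$$
Indeed, each state lies in $R^d$ cubes and each edge in $(1-1/R)R^d$ cubes, and the off-diagonal part of $M$ has norm at most one. In particular, if every cube meeting $D$ has $\lambda(K_x)>E$, then $\lambda(D)\ge E-1/R$.

**Blocks with many marks.** Let $\mathcal C$ be a cube of side $h$ in which a fraction $\alpha_{\mathcal C}$ of the states is marked. With norms restricted to the states and internal edges of $\mathcal C$,
$$\sqrt{\alpha_{\mathcal C}}\,\|f\|_{\mathcal C}\le\|\xi f\|_{\mathcal C}+2h\|\nabla f\|_{\mathcal C}.\tag{B.2}$$
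To see this, let $\bar f$ be the mean of $f$ on $\mathcal C$. The graph Laplacian of $\mathcal C$ has spectral gap $2-2\cos(\pi/h)\ge h^{-2}$, so $\|f-\bar f\|_{\mathcal C}\le h\|\nabla f\|_{\mathcal C}$. Now use $\sqrt{\alpha_{\mathcal C}}\|\bar f\|_{\mathcal C}=\|\xi\bar f\|_{\mathcal C}$ and two triangle inequalities.

**Proof of Lemma 3.2.** Write $\nu:=\ln(1/p)$ and $v:=(\Lambda/(kE))^{d/2}$, so that $\nu v=(c/E)^{d/2}$.

*First part.* A Euclidean ball of volume $1+\epsilon/2$ has principal eigenvalue below $\Lambda$. It therefore supports a smooth, compactly supported $\varphi$ with $\int|\nabla\varphi|^2<\Lambda\int\varphi^2$. Put $f(x):=\varphi(x/v^{1/d})$ on $\mathbb Z^d$, and let $D_E$ be its support. For small $E$, convergence of Riemann sums gives
$$\|\nabla f\|^2\le\Lambda v^{-2/d}\|f\|^2=kE\|f\|^2,\qquad|D_E|\le(1+\epsilon)v.$$
The diameter of $D_E$ is $O(E^{-1/2})$, which proves the claim.

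*Second part.* Identify $K$ with a cube in $\mathbb Z^d$, and extend $\xi$ independently outside it. Choose constants in the following order.

- Choose $\zeta\in(0,1/2)$ with $(1-2\zeta)^d-\zeta^2\ge1-\epsilon/2$.
- Choose $\alpha>0$ so that a cube of any side $h$ has marked fraction at most $\alpha$ with probability at most $e^{-(1-\epsilon/2)\nu h^d}$. This is possible because the Chernoff exponent tends to $\nu$ as $\alpha\to0$.
- Choose $\kappa>0$ small in terms of $\zeta,\alpha,d$, and require $\sigma\le\kappa^2$.

Tile $\mathbb Z^d$ by blocks of side $h:=\lceil\kappa E^{-1/2}\rceil\le2\kappa E^{-1/2}$. Let $\Omega$ be the union of the blocks which meet $K$ and have marked fraction at most $\alpha$. We claim that
$$\lambda(K)\le E\quad\Longrightarrow\quad|\Omega|\ge(1-\epsilon/2)v.\tag{B.3}$$

We may assume $|\Omega|\le v$. Take a unit $f\ge0$ supported on $K$ with $\mathcal E(f)\le E$. Then $\|\nabla f\|^2\le kE$ and $\|\xi f\|^2\le k\sigma$. Squaring and summing (B.2) gives
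$$\|f\mathbf 1_{\Omega^c}\|^2\le\frac2\alpha\big(k\sigma+4h^2kE\big)\le\frac{34k\kappa^2}\alpha.$$

Let $\tilde f$ be the multilinear interpolation of $f$. On each unit cube, a partial derivative of $\tilde f$ is a convex combination of parallel edge differences. Jensen's inequality therefore gives $\int|\nabla\tilde f|^2\le\|\nabla f\|^2\le kE$. Also,
$$\int\big(\tilde f(x)-f(\lfloor x\rfloor)\big)^2dx=O(\|\nabla f\|^2)=O(\kappa^2).$$
Put $\tilde\Omega:=\Omega+[0,1)^d$. For small enough $\kappa$, the $L^2$ norm of $\tilde f$ is at least $1-\zeta$ on $\tilde\Omega$ and at most $\zeta^2$ outside it.

Let $g:=(\tilde f-\zeta v^{-1/2})_+$. Chebyshev's inequality outside $\tilde\Omega$ and the triangle inequality inside it give
$$|\{g>0\}|\le|\Omega|+\zeta^2v,\qquad\|g\|_{L^2}\ge1-2\zeta.$$
The Faber–Krahn inequality states that $\int|\nabla g|^2\ge\Lambda|\{g>0\}|^{-2/d}\int g^2$ for compactly supported Lipschitz $g\ge0$. Here the left side is at most $kE=\Lambda v^{-2/d}$. Hence $|\Omega|+\zeta^2v\ge(1-2\zeta)^dv$, proving (B.3).

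So $\lambda(K)\le E$ requires $\Omega$ to contain at least $\ell:=\lceil(1-\epsilon/2)v/h^d\rceil$ of the at most $R^d$ blocks meeting $K$. By independence and a union bound, this has probability at most $R^{d\ell}e^{-(1-\epsilon/2)^2\nu v}$. Finally, $\ell\le1+(\Lambda/k)^{d/2}\kappa^{-d}$, so $d\ell\le1/\sigma$ once $\sigma$ is small. ∎

**Proof of Lemma 3.3.** Take $R:=\lceil(\ln n)^2\rceil$ and $Y_x:=(c/\lambda(K_x))^{d/2}$. Apply Lemma 3.2 with a small parameter $\epsilon'$. It gives
$$\Pr[Y_x\ge y]\le R^{1/\sigma}e^{-(1-\epsilon')y}\qquad\text{for }y\ge y_0:=(c/(\sigma b))^{d/2},$$
and $y_0=o(\ln n)$ by hypothesis. Integrating,
$$\mathbb Ee^{(1-2\epsilon')Y_x}\le e^{y_0}+R^{1/\sigma}/\epsilon'=n^{o(1)}.$$
By Markov's inequality, with high probability $\sum_xe^{(1-2\epsilon')Y_x}\le n^{1+\epsilon'}$. Work on this event.

Given $q$, write $\operatorname{Ent}(q)=(1-y)\ln n$, and form $w$ from $f=\sqrt q$ as in (B.1). Since $w$ is an average of translates of $q$, we have $\operatorname{Ent}(w)\ge\operatorname{Ent}(q)$. The Gibbs variational inequality gives
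$$(1-2\epsilon')\sum_xw_xY_x+\operatorname{Ent}(w)\le(1+\epsilon')\ln n.$$
For $\epsilon'$ small in terms of $\epsilon$, it follows that $\sum_xw_xY_x\le(y+\epsilon/2)\ln n$. By (B.1) and convexity,
$$\mathcal E(\sqrt q)+\frac1R\ge c\sum_xw_xY_x^{-2/d}\ge c\big((y+\epsilon/2)\ln n\big)^{-2/d}.$$
Since $1/R=o((\ln n)^{-2/d})$, replacing $\epsilon/2$ by $\epsilon$ absorbs it, uniformly over $y\in[0,1]$. ∎

## C Sampling proofs

**Proof of Lemma 4.1.** We bound the norm of $P$ on mean-zero functions, as in Fill (1991). Join two states if both are reached from a common state in one step with probability at least $\alpha$. The resulting graph connects any two states linked by a walk of even length. It also joins the waiting state to a neighbor, so it is connected.

Let $f$ have mean zero and norm one in $L^2(\mathfrak s)$. Its range has length at least one, so its values differ by at least $1/n$ on some joined pair. Thus
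$$1-\|Pf\|_{L^2(\mathfrak s)}^2=\sum_s\mathfrak s(s)\operatorname{Var}_{P(s,\cdot)}(f)\ge\frac{\mu\alpha^2}{n^2}.$$
Iterate this contraction on centered indicators, and use $\|\cdot\|_\infty\le\mu^{-1/2}\|\cdot\|_{L^2(\mathfrak s)}$. ∎

**Proof of Lemma 4.2.** Since $\beta\le t/H^2$, we have $(H^2+n)\beta\le2X$. So critic errors of at most $X^{-2}$ give $\delta\le\theta H^2+4/n\le2$.

Condition on the history before iteration $i$, and suppose that all earlier errors are at most $X^{-2}$. Apply Lemmas 2.1 and 2.2 at time $i$. For large $n$, all action probabilities of $\pi_i$ are at least $X^{-1}$, and all its stationary masses are at least $X^{-2}$.

*Coverage.* By Lemma 4.1, whatever the current pair, any specified pair is played $\lceil X^7\rceil+1$ steps later with probability at least $X^{-3}/2$. A window of $\ell:=\lceil X^{12}\rceil$ steps therefore misses it with probability at most $e^{-X}$. Split the iteration into such windows. Except with probability $nkNe^{-X}$, every complete window contains every pair.

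*Noise.* Following Tsitsiklis (1994), we separate the noise from the contraction. Let
$$\zeta_j:=r(x_j)+\gamma Q_i(x_{j+1})-Q_i(x_j).$$
These are martingale differences bounded by $H$. Starting from $\omega_0=0$, set $\omega_{j+1}(x_j)=(1-\eta)\omega_j(x_j)+\eta\zeta_j$, leaving the other entries unchanged.

After any fixed number of visits to a pair, its entry of $\omega$ is a weighted sum of the martingale differences at those visits. The weights are deterministic, and their squares sum to at most $\eta$. Put $w:=X^{-2}/(4H)$, so that $w^2/(2\eta H^2)\ge X$. By Azuma's inequality and a union bound over pairs and visit counts, $\max_{j\le N}\|\omega_j\|_\infty\le w$ except with probability $2nkNe^{-X}$.

*Contraction.* The remainder $g_j:=U_j-Q_i-\omega_j$ satisfies
$$g_{j+1}(x_j)=(1-\eta)g_j(x_j)+\eta\gamma(g_j+\omega_j)(x_{j+1}).$$
If $\|g_j\|_\infty\le Hw+A$ with $A\ge0$, the updated entry is at most $Hw+(1-\eta/H)A$ in absolute value. So the bound is preserved, and $A$ contracts by $1-\eta/H$ in each complete window. Starting from $A=H$ and averaging,
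$$\|\widehat Q_i-Q_i\|_\infty\le2Hw+\frac HN\sum_{j<N}\Big(1-\frac\eta H\Big)^{\lfloor j/\ell\rfloor}\le\frac{X^{-2}}2+\frac{H^2\ell}{\eta N}\le X^{-2}.$$
This closes the induction. The total failure probability is at most $3tnkNe^{-X}\le1/n$. ∎

## D Proofs of the main results

**Proof of Theorem 1.3.** Lemma 2.2 gives
$$|\operatorname{Ent}(\mathfrak s_t)-\operatorname{Ent}(m)|\le(e^{6\delta}-1)\ln n+6\delta,$$
so it suffices to treat $m$. Write $\operatorname{Ent}(m)=(1-y_n)\ln n$, and define
$$\tau_n:=\frac{2H-1}{2H_c}\to\tau,\qquad\Psi_n(y):=y+\frac d2\tau_n\,y^{-2/d}.$$
The choice of $H_c$ ensures that $(2H-1)\,c\,(y\ln n)^{-2/d}=(\Psi_n(y)-y)\ln n$.

Fix $y\in(0,1)$ and $0<\epsilon<(1-y)/2$. Define $E$ by $-\ln(1-E)=c(y\ln n)^{-2/d}$. The torus contains $n^{1-o(1)}$ disjoint translates of $D_E$. By Lemma 3.2, they are independently clear with probability at least $n^{-y-\epsilon-o(1)}$ each. By Chebyshev's inequality, with high probability at least $n^{1-y-2\epsilon}$ of them are clear. Applying Lemma 3.1 to each of these gives
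$$\frac{\ln Z}{\ln n}\ge1-2\epsilon-\Psi_n(y).$$
In the other direction, Lemmas 2.1 and 3.3 give, with high probability,
$$\frac{\ln Z}{\ln n}\le1+\epsilon-\Psi_n(y_n+\epsilon).$$
Hence, with high probability,
$$\Psi_n(y_n+\epsilon)\le\Psi_n(y)+3\epsilon.\tag{D.1}$$

There are three cases.

- If $0<\tau<\infty$, then $\Psi_n$ converges locally uniformly on $(0,\infty)$ to a strictly convex function which diverges at zero. Its unique minimizer on $(0,1]$ is $y_*=\min\{1,\tau^{d/(d+2)}\}$. Since $y_n\le1$, taking $y$ close to $y_*$ and $\epsilon$ small in (D.1) forces $y_n\to y_*$ in probability.
- If $\tau=0$, then (D.1) gives $y_n\le y+2\epsilon+o(1)$, so $y_n\to0$.
- If $\tau=\infty$, then dividing (D.1) by $\tau_n$ gives $y_n\ge y-\epsilon-o(1)$, so $y_n\to1$. ∎

**Proof of Theorem 1.4.** Put $E_*:=c\Gamma^{-2/d}$. The hypotheses give
$$\ln H\le\Gamma\le d\ln H=o(\ln n),\qquad(\ln H)^{-2}\ll E_*\ll b,\qquad\ln H\ll HE_*.$$
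Fix $\epsilon\in(0,1)$. Below, $\alpha$ denotes a positive constant depending on $\epsilon$ and $d$, and we work on the event $\delta\le1$.

*Upper bound.* Let $E:=(1+\epsilon)E_*$. By Lemma 3.2, a translate of $D_E$ is clear with probability at least $e^{-(1-\alpha)\Gamma}$. A ball of radius $H/(\ln H)^2$ contains $H^{d-o(1)}$ disjoint translates. The probability that none is clear is at most
$$\exp\big(-H^{d-o(1)}e^{-(1-\alpha)\Gamma}\big)=\exp\big(-H^{-o(1)}e^{\alpha\Gamma}\ln n\big)\le n^{-2}.$$
So with high probability every such ball contains a clear translate. Lemma 3.1 and the Lipschitz bound of Lemma 2.1 then give
$$\max_su(s)\le-H\ln(1-E)+\frac{dH\ln k}{(\ln H)^2}=(1+\epsilon+o(1))HE_*.$$

Since $Z\le n$, Lemma 2.2 gives $\min_s\mathfrak s_t(s)\ge e^{-6-2\max u}/n$. Every optimal action has probability at least $e^{-2}k^{-2}$, and some state is unmarked. Lemma 4.1 therefore yields
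$$\ln t_{\rm mix}(\pi_t)\le(2+2\epsilon+o(1))HE_*+O(\ln n).$$

*Lower bound.* Now set
$$E:=(1-\epsilon)E_*,\qquad E':=c\big(\tfrac14\ln n\big)^{-2/d}=o(E_*),\qquad R:=\lceil(\ln H)^2\rceil.$$
Call a state $x_0$ a *pocket* if the following two events hold.

1. A specified translate of $D_{E'}$ within distance $\rho$ of $x_0$ is clear. Such a translate fits, because $1/E'=O(\ln n)\ll\rho$.
2. Every cube of side $R$ that meets the shell $\{s:3\rho\le\|s-x_0\|_\infty\le5\rho\}$ has $\lambda>E$.

These events depend on disjoint subsets of the ball of radius $6\rho$ around $x_0$. By Lemma 3.2, the first has probability at least $n^{-1/2}$.

For the second, each of the at most $(13\rho)^d$ cubes fails with probability at most $e^{-(1+\alpha)\Gamma}$, because $R^{1/\sigma}=e^{o(\Gamma)}$. The events $\{\lambda(K_x)>E\}$ are increasing in $\xi$. Harris' inequality states that increasing events are positively correlated under a product measure. The second event therefore has probability at least
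$$\exp\big(-2(13\rho)^de^{-(1+\alpha)\Gamma}\big)=\exp\big(-O((\ln H)^de^{-\alpha\Gamma})\ln n\big)=n^{-o(1)}.$$

The torus contains $n^{1-o(1)}$ disjoint balls of radius $6\rho$. With high probability, at least two of them are centered at pockets. For one of these two, the concentric ball $B$ of radius $4\rho$ has $\mathfrak s_t(B)\le1/2$.

By the first event and Lemma 3.1, some $z\in B$ has $u(z)=o(HE_*)$. The chain can leave $B$ only from a state $s$ at distance exactly $4\rho$ from its center. For such $s$, the ball $B_s$ lies in the shell. So (B.1) and Lemma 3.1 give
$$u(s)\ge H(E-1/R)-C\ln H=(1-\epsilon-o(1))HE_*.$$
By Lemma 2.2, the bottleneck ratio of $B$ satisfies
$$\Phi(B):=\frac{\sum_{s\in B,\,s'\notin B}\mathfrak s_t(s)P_{\pi_t}(s,s')}{\mathfrak s_t(B)}\le e^{12}(9\rho)^d\,e^{-(1+\gamma)(1-\epsilon-o(1))HE_*}.$$
Every irreducible aperiodic chain has $t_{\rm mix}\ge1/(4\Phi(B))$ for each set $B$ of stationary mass at most $1/2$ (Levin and Peres, 2017, Section 7.2). Since $\gamma\to1$, we obtain $\ln t_{\rm mix}(\pi_t)\ge(2-2\epsilon-o(1))HE_*$.

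*Typical states.* Let $E'':=(1-\epsilon)c(d\ln H)^{-2/d}$, which has the same order as $E_*$. By Lemma 3.2, a cube of side $R$ has $\lambda\le E''$ with probability at most $H^{-d-\alpha}$. Only $H^{d+o(1)}$ cubes meet a given $B_s$. By (B.1), Lemma 3.1, and Markov's inequality, with high probability all but $o(n)$ states have $u(s)\ge(1-o(1))HE''$. For these states, with $z$ as above,
$$\mathfrak s_t(s)\le e^{6}\,e^{-(1+\gamma)(u(s)-u(z))}\le e^{-(2-o(1))HE''}.$$
Rescaling $\epsilon$ completes the proof. ∎

**Proof of Theorem 1.5.** Write $\operatorname{av}$ for the average over states, and put $g:=H(1-p)/k$. The uniform distribution is stationary for $\pi_0$, so
$$\operatorname{av}(H-V_0)=\frac Hk\operatorname{av}\xi=(1+o(1))\,g$$
in probability. Since $\beta(H-V_t)=J_{2\beta}(\pi_t)-J_\beta(\pi_t)$ and $\beta(H-V_t)\le J_\beta(\pi_t)$, Lemmas 2.1 and 2.2 give
$$u_{2\beta}-\beta(H-V_0)-2\delta\;\le\;\beta(H-V_t)\;\le\;\beta(H-V_0)+2\delta.$$
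As $\beta g\to\infty$, it remains to show that $\operatorname{av}u_{2\beta}\ge(2-o(1))\beta g$ in probability.

Choose an integer $h$ with $(\ln H)^{1/d}\ll h\ll\beta^{-1/2}$, and fix $\epsilon\in(0,1-p)$. Cover $B_s$ by at most $(3\rho)^d$ disjoint blocks of side $h$; these fit because $h\le\rho\ll L$. By Hoeffding's inequality, all of them have marked fraction at least $1-p-\epsilon$, except with probability $(3\rho)^de^{-2\epsilon^2h^d}=o(1)$. With high probability, this event therefore holds for all but $o(n)$ states $s$.

Take such an $s$ and a unit vector $f$ supported on $B_s$. Use the energy at training time $2\beta$, for which $b=(2+o(1))\beta$. Summing (B.2) in $\ell_2$ over the blocks gives
$$\sqrt{1-p-\epsilon}\le\|\xi f\|+2h\|\nabla f\|\le\big(b^{-1/2}+2h\big)\sqrt{k\mathcal E(f)}=(1+o(1))\sqrt{\frac{k\mathcal E(f)}{2\beta}}.$$
Thus $\lambda(B_s)\ge(2-o(1))\beta(1-p-\epsilon)/k$. Since $\beta H\gg\ln H$, Lemma 3.1 gives
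$$u_{2\beta}(s)\ge(2-o(1))\,\beta H\,\frac{1-p-\epsilon}k.$$
At the remaining states, $u_{2\beta}\ge0$. Average over $s$ and let $\epsilon\to0$. ∎

**Proof of Corollary 1.6.** For a positive integer $A$, take $\theta=H^{-3}$, $t=\lceil AH^3(\ln n)^{-2/d}\rceil$, and the critic parameters of Lemma 4.2. That lemma ensures Assumption 1.2, even if $A$ varies with $n$.

For fixed $A$, we have $\beta H=\Theta(\ln n)$, so $tN=n^{O(1)}$. Theorem 1.5 also applies, which gives the second claim with high probability.

Some fixed $A$ satisfies $\Pr[\operatorname{Ent}(\mathfrak s_t)>\epsilon^2\ln n]\le\epsilon/2$ for all large $n$. Otherwise, there would be sizes $n_1<n_2<\cdots$ such that $A=j$ fails at size $n_j$. Along that sequence $\beta(\ln n)^{2/d}\to\infty$, contradicting Theorem 1.3.

Finally, suppose $\operatorname{Ent}(\mathfrak s_t)\le\epsilon^2\ln n$. Markov's inequality applied to $-\ln\mathfrak s_t$ shows that the set $\{s:\mathfrak s_t(s)\ge n^{-\epsilon}\}$ has mass at least $1-\epsilon$. This set has at most $n^\epsilon$ elements. ∎
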